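\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\sign}{\mathrm{sgn}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\og}{\overline{g}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\oR}{\overline{R}}
\newcommand{\ogamma}{\overline{\gamma}}

\title{Limits of Marginal Resampling in the\\ Multilevel Bootstrap Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

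\begin{document}
\maketitle

\begin{abstract}
The multilevel bootstrap particle filter (MLBPF) of Heine and Burrows has signed weights and deteriorates in long simulations. Its authors suggested stabilising it by sampling from the total variation of the signed predictive mixture, so that particles of opposite sign cancel. We establish two limits of this remedy, for likelihoods bounded above and below and fixed proportions of particles per level.

First, it can fail however large the sample size $N$ is. We construct uniformly ergodic models on the real line in which the bootstrap filter has error $O(N^{-1/2})$ uniformly in time, while the error of the modified MLBPF stays bounded away from zero, in probability, at each time between $C\log N$ and $e^{cN}$.

Second, we consider a strongly mixing random walk on the $d$-dimensional torus with iid coordinates, a fixed number of which are observed. For times between $C\log N$ and $e^{c\sqrt d}$, the error changes from non-vanishing to $O(N^{-1/2})$ at
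\[
\log N=dI+\sqrt{dV}\,\Phi^{-1}(1-1/\beta)+o(\sqrt d).
\]
Here $I$ and $V$ are the mean and variance of the log-density of a one-dimensional increment, and $\beta>1$ is the rate at which the multilevel decomposition inflates the absolute weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

Particle filters \cite{gordon} approximate the conditional law of the state of a hidden Markov model by a weighted sample. They are suitable for long data records because, when the exact filter forgets its past quickly enough, their errors do not accumulate \cite{dmg,delmoral}. A method for making them cheaper should ideally preserve this property.

Heine and Burrows \cite{hb} reduce the cost of the bootstrap particle filter (BPF) by writing an expensive likelihood as a telescoping sum of approximations and giving most of the particles to the cheapest term. The resulting multilevel bootstrap particle filter (MLBPF) has weights of both signs. They prove a law of large numbers and a central limit theorem at each fixed time, but report that in long runs the negative particles accumulate until the normalising sum is close to zero.

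They hypothesise that controlling the negative part would give time uniform convergence, and propose a specific control \cite[Section 6.1]{hb}: first add up the signed transition densities of all the particles, and then sample from the absolute value of the sum. We call this algorithm the \emph{marginal MLBPF}. The sum approximates a probability density, so its negative part should be small. The assessment of this proposal is left open in \cite{hb}.

We show that the proposal does not give time uniform convergence in general, even in one dimension and even when the BPF does converge uniformly (Theorem~\ref{thm:line}). Cancellation only happens where the transition densities of different particles overlap. In the tails, where they do not, the absolute weight can grow faster than the marginal likelihood. If the signal leaves enough room in its tails, then a sparse population of mixed sign, initially a vanishing fraction of the sample, takes over in $O(\log N)$ steps. In our models the signal is reset with probability $\theta$ at each step and the decomposition inflates absolute weights by a factor of about $\beta$. For a sufficiently expanding signal, the takeover occurs when $(1-\theta)\beta>1$, and the constant $1$ cannot be lowered.

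On a compact state space there are no tails, but a high dimension provides room of the same kind. For a partially observed random walk on a torus we identify the critical sample size up to the second order term of its logarithm (Theorem~\ref{thm:torus}). The leading term is the mutual information between consecutive states. The quality of the coarse likelihoods enters only the second term, provided that negative weights occur at all. In the same model, the error of the BPF for the observed coordinates does not depend on the dimension.

\subsection{Formal problem statement}

The signal $(X_n)_{n\ge0}$ is a Markov chain with initial law $\pi_0$ and kernel $K$. Both have densities with respect to a $\sigma$-finite measure, and we identify measures with their densities. The observation $Y_n$ has likelihood $g_n(x)=g(x,Y_n)$. The filter and the prediction filter are
\[
\hpi_n(\varphi)=\frac{\pi_n(g_n\varphi)}{\pi_n(g_n)},\qquad \pi_{n+1}=\hpi_nK .
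\]
We are given approximations $g^0_n,\dots,g^L_n=g_n$, and with $g_n^{-1}=0$ we set
\[
\Delta g^\ell_n=g^\ell_n-g^{\ell-1}_n,\qquad \og_n=\sum_{\ell=0}^L|\Delta g^\ell_n| .
\]
Thus $\og_n\ge g_n$, with strict inequality exactly where some difference is negative. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1$ for the $L^1$ norm. The standard normal density and distribution function are $\phi$ and $\Phi$.

Let $\hpi^N_n$ be the estimate of the marginal MLBPF with $N$ particles in total. We let $N\to\infty$, and allow the time $n$, and in Section~\ref{sec:torus} the dimension, to vary with $N$. Along such a sequence, we say that the algorithm is \emph{accurate} for $\varphi$ if $\sqrt N(\hpi^N_n(\varphi)-\hpi_n(\varphi))$ is bounded in probability. We say that it \emph{collapses} on a set $A$ if
\[
\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \P\big(|\hpi^N_n(A)-\hpi_n(A)|\le\varepsilon\big)=0 .
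\]
An undefined estimate is counted as having infinite error. Collapse along one sequence of times rules out time uniform convergence in probability, and hence in every $L^p$.

\subsection{Literature review and the organisation of the paper}

Sampling from the predictive mixture as a whole goes back, for positive weights, to the marginal particle filter \cite{klaas}. Cancelling signed walkers by adding their transition densities is an older idea from fermion Monte Carlo \cite{arnow}, where it is generally understood to become ineffective in high dimension.

In full configuration interaction quantum Monte Carlo, annihilation is observed to work only above a critical population \cite{booth}. Spencer, Blunt and Foulkes \cite{spencer} explain this by the competition between the signed and the absolute dynamics, using a differential equation model of annihilation. Belanger, Mancusi and Zoia \cite{belanger} give a similar explanation in neutron transport and model imperfect cancellation by a fixed efficiency parameter. Sufficient population sizes for finite matrices are proved in \cite{luwang}. We take the idea of comparing two growth rates from this literature. Our contribution is to prove lower bounds for the particle system itself, including a fixed model in which no population is large enough.

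The quantity $dI+t\sqrt{dV}$ comes from the theory of channel resolvability \cite{hanverdu,hayashi}, which asks how many kernels must be mixed to approximate an output law. Watanabe and Hayashi \cite{watanabe} obtain its second order asymptotics, and we borrow the splitting of a kernel according to the size of its density. Those results concern one step with positive weights. In our setting the sampling law is produced by the algorithm and ends up far from the filter, so we have to exclude the possibility that the particles cluster and thereby cancel more efficiently.

The failures studied here differ from the weight degeneracy of \cite{bickel}, since our weights are bounded. They also differ from the occasional large errors that particle filters make over an infinite horizon \cite{gerber}, since they occur at prescribed times.

Section~\ref{sec:alg} defines the algorithm and gives general criteria for collapse and accuracy. Sections~\ref{sec:line} and~\ref{sec:torus} contain the two main theorems. Section~\ref{sec:conclusions} discusses their scope, and the Appendix lists the standard results that we use.

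\section{Marginal Multilevel Bootstrap Particle Filter}\label{sec:alg}

\subsection{Algorithm}

Fix positive rational numbers $p_0,\dots,p_L$ with sum one. For $N$ such that every $p_\ell N$ is an integer, partition $\{1,\dots,N\}$ into sets $P^N_\ell$ of sizes $p_\ell N$. The marginal MLBPF is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Marginal MLBPF}\label{alg:main}
\begin{algorithmic}
\State $f_0=\pi_0$
\For{$n\ge0$}
\State Draw $\xi^1_n,\dots,\xi^N_n$ independently from $|f_n|$
\State $W^i_n=p_\ell^{-1}\Delta g^\ell_n(\xi^i_n)\,\sign f_n(\xi^i_n)$ for $i\in P^N_\ell$, $0\le\ell\le L$
\State $\gamma_n=N^{-1}\sum_{i}W^i_n\delta_{\xi^i_n}$ and $\hpi^N_n=\gamma_n/\gamma_n(1)$
\State $Z_n=\|\gamma_nK\|_1$ and $f_{n+1}=\gamma_nK/Z_n$
\EndFor
\end{algorithmic}
\end{algorithm}

If $Z_n=0$ we put $f_{n+1}=\pi_0$. In \cite{hb} the mixture $\gamma_nK$ is divided by $\gamma_n(1)$ before sampling. This can only change the sign of all the weights at once, so it does not affect the estimates. The sampling is assumed to be exact, and its cost plays no role below. For $L=0$ the algorithm is the BPF with multinomial resampling.

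The following assumption is in force throughout.

\begin{assumption}\label{ass:bounded}
There are constants $0<b\le1\le B$ such that $g_n\ge b$, $g^0_n\ge b$ and $|\Delta g^\ell_n|\le p_\ell B$ for all $n$ and $\ell$.
\end{assumption}

It follows that $b\le g_n\le\og_n\le B$, $|W^i_n|\le B$ and $Z_n\le B$. Positive constants $c$ and $C$ may change from line to line, but never depend on $N$, $n$ or the dimension $d$.

Let $\F_n$ be generated by all the observations and by the particles drawn before time $n$. Define
\[
\ogamma_n=\frac1N\sum_i|W^i_n|\delta_{\xi^i_n},\qquad \Err_n=\gamma_n-g_nf_n .
\]
By conditional independence, for every bounded $\psi$,
\begin{equation}\label{eq:basic}
\E[\ogamma_n\mid\F_n]=\og_n|f_n|,\qquad \E[\Err_n\mid\F_n]=0,\qquad \E[\Err_n(\psi)^2\mid\F_n]\le\frac{B^2}{N}|f_n|(\psi^2).
\end{equation}
Put $Q_n(x,\ud y)=K(x,\ud y)g_n(y)$ and, for $k\le n$,
\[
Q_{k,n}=Q_{k+1}\cdots Q_n,\qquad z_{k,n}=\hpi_k(Q_{k,n}1),\qquad Z_{k,n}=Z_k\cdots Z_{n-1},
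\]
where empty products are the identity. Since $Z_{k-1}\gamma_k=\gamma_{k-1}Q_k+Z_{k-1}\Err_k$, we have
\begin{equation}\label{eq:decomp}
Z_{j,n}\gamma_n=\gamma_jQ_{j,n}+\sum_{k=j+1}^nZ_{j,k}\,\Err_kQ_{k,n},\qquad 0\le j\le n .
\end{equation}

\subsection{Criteria for collapse and accuracy}

Both of our models will satisfy, for some constant $C_0$,
\begin{equation}\label{eq:ratio}
\sup Q_{k,n}1\le C_0\inf Q_{k,n}1,\qquad 0\le k\le n .
\end{equation}
The first lemma is the classical stability argument \cite{dmg,delmoral}, in the form that we need.

\begin{lemma}\label{lem:forget}
Suppose that \eqref{eq:ratio} holds and that $K(x,\cdot)\ge\theta\nu$ for all $x$, where $\theta>0$ and $\nu$ is a probability measure. Let $\rho=1-\theta b/(BC_0)$ and $\|\varphi\|\le1$. Then
\begin{equation}\label{eq:forget}
\|Q_{k,n}(\varphi-\hpi_n(\varphi))\|\le2C_0\rho^{n-k}z_{k,n},\qquad 0\le k\le n,
\end{equation}
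and the root mean square error of the BPF estimate of $\hpi_n(\varphi)$ is at most $C/\sqrt N$ for all $n$.
\end{lemma}

The second lemma says that the algorithm collapses if its normalising constants outgrow the marginal likelihood for long enough.

\begin{lemma}\label{lem:collapse}
Let $N\to\infty$, and let $0\le j\le n$ be deterministic times depending on $N$. Let $\tau_j,\dots,\tau_n>0$ be deterministic or functions of the observations, with $\sum_{k=j}^n\tau_k=O_\P(1)$ and $\tau_j=O_\P(N^{-1/2})$. Suppose that, with probability tending to one,
\begin{equation}\label{eq:outgrow}
Z_{k,n}\ge\|Q_{k,n}1\|/\tau_k,\qquad j\le k\le n .
\end{equation}
Then the algorithm collapses on every $A$ for which $\hpi_n(A)$ is bounded away from $0$ and $1$.
\end{lemma}

In the other direction, it is enough to control the absolute weight that travels through the part of the kernel which $N$ particles cannot resolve.

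\begin{proposition}\label{prop:accurate}
Fix the observations, and suppose that \eqref{eq:ratio} holds and that $\varphi$ satisfies \eqref{eq:forget}. Let $K=K'+R$ be a sum of non-negative kernels with $K'(x,\cdot)\le M\nu$ for all $x$, where $M\ge1$ and $\nu$ is a probability measure. Put
\[
\oR_n(x,\ud y)=R(x,\ud y)\og_n(y),\qquad S_n=\sum_{j=0}^n\frac{\|\oR_{j+1}\cdots\oR_n1\|}{z_{j,n}} .
\]
Then, for a constant $C$ depending only on $b,B,C_0$ and for all $u>0$,
\[
\P\Big(\sqrt N\,|\hpi^N_n(\varphi)-\hpi_n(\varphi)|>u\Big)\le C\sqrt{\frac MN}\sum_{k=0}^nS_k+\frac Cu\sum_{k=0}^n\rho^{n-k}S_k .
\]
\end{proposition}

\subsection{Proofs for the criteria}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
For $k<j\le n$, the Markov kernel $Q_j(x,\ud y)Q_{j,n}1(y)/Q_{j-1,n}1(x)$ is bounded below by $(1-\rho)\nu$. The product of these kernels maps $\varphi$ to $Q_{k,n}\varphi/Q_{k,n}1$, which therefore has oscillation at most $2\rho^{n-k}$. As $\hpi_n(\varphi)$ is an average of this function, \eqref{eq:forget} follows from \eqref{eq:ratio}.

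For the BPF, put $\Theta_k=\gamma_k(Q_{k,n}\varphi)/\gamma_k(Q_{k,n}1)$ and $\Theta_{-1}=\hpi_n(\varphi)$. Then $\Theta_{k-1}=f_k(g_kQ_{k,n}\varphi)/f_k(g_kQ_{k,n}1)$ is an $\F_k$-measurable average of the same function, and
\[
\Theta_k-\Theta_{k-1}=\frac{\Err_k\big(Q_{k,n}(\varphi-\Theta_{k-1})\big)}{\gamma_k(Q_{k,n}1)} .
\]
By \eqref{eq:basic}, this has $L^2$ norm at most $2BC_0\rho^{n-k}/(b\sqrt N)$. Sum over $0\le k\le n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collapse}]
Let $\|\psi\|\le1$, where $\psi$ may depend on the observations. On the event \eqref{eq:outgrow}, dividing \eqref{eq:decomp} by $Z_{j,n}$ gives
\[
|\gamma_n(\psi)|\le B\tau_j+\sum_{k=j+1}^n\tau_k\frac{|\Err_k(Q_{k,n}\psi)|}{\|Q_{k,n}1\|} .
\]
Given the observations, the right side has mean at most $B\tau_j+BN^{-1/2}\sum_k\tau_k$. Hence
\begin{equation}\label{eq:small}
\gamma_n(\psi)=O_\P(N^{-1/2}).
\end{equation}

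Take $\varphi=\ind_A-\hpi_n(A)$, so that $c\le|\varphi|\le1$ and the error is $\gamma_n(\varphi)/\gamma_n(1)$. Given $\F_n$, the variables $W^i_n\varphi(\xi^i_n)$, $i\in P^N_0$, are iid with modulus in $[bc,B]$. Their mean is
\[
p_0^{-1}f_n(g^0_n\varphi)=p_0^{-1}(\gamma_n-\Err_n)(g^0_n\varphi/g_n),
\]
which tends to zero in probability by \eqref{eq:basic} and \eqref{eq:small}. Their conditional variance is therefore at least $b^2c^2/2$ with probability tending to one. The Berry--Esseen theorem, applied conditionally on $\F_n$ and on the particles of the other levels, gives $\P(\sqrt N|\gamma_n(\varphi)|\le t)\le Ct+o(1)$. Consequently
\[
\P\big(|\hpi^N_n(A)-\hpi_n(A)|\le\varepsilon\big)\le\P\big(\sqrt N|\gamma_n(1)|>\varepsilon^{-1/2}\big)+C\sqrt\varepsilon+o(1),
\]
and the claim follows from \eqref{eq:small} with $\psi=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:accurate}]
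Dividing all the levels at time $k$ by $\pi_k(g_k)\in[b,B]$ changes neither the estimates nor the $S_k$. After adjusting $b$ and $B$, we may thus assume that $\pi_k(g_k)=1$ for all $k$. Then $z_{k,n}=1$, $\|Q_{k,n}1\|\le C_0$, and \eqref{eq:decomp} becomes
\begin{equation}\label{eq:decomp0}
Z_{0,n}\gamma_n=\hpi_n+\sum_{k=0}^nZ_{0,k}\,\Err_kQ_{k,n}.
\end{equation}
Let $x_k=\E Z_{0,k}$. Define measures $\sigma_0=\pi_0$ and $\sigma_j=\E|Z_{0,j-1}\gamma_{j-1}K'|$ for $j\ge1$.

For $k<j$, the kernel $Q_{k,j-1}K'$ has mass at most $C_0$ and a density at most $C_0M$ with respect to $\nu$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality in $L^2(\nu)$,
\[
\E\big[\|\Err_kQ_{k,j-1}K'\|_1\mid\F_k\big]\le BC_0\sqrt{M/N}.
\]
So \eqref{eq:decomp0} gives $\sigma_j(1)\le1+BC_0\sqrt{M/N}\sum_{k<j}x_k$.

Next, $Z_{0,j}|f_j|\le|Z_{0,j-1}\gamma_{j-1}K'|+Z_{0,j-1}\ogamma_{j-1}R$. By \eqref{eq:basic}, the measures $\mu_j=\E[Z_{0,j}\ogamma_j]$ therefore satisfy $\mu_0=\og_0\sigma_0$ and $\mu_j\le\og_j\sigma_j+\mu_{j-1}\oR_j$. Iterating this and using $bx_j\le\mu_j(1)$, we obtain
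\[
x_j\le C_1S_j\Big(1+\sqrt{M/N}\sum_{k<j}x_k\Big),\qquad C_1=B^2C_0/b .
\]
We may assume that $\sqrt{M/N}\sum_{k\le n}S_k\le1/(2C_1)$, since otherwise the claim is trivial. Induction then gives $x_k\le2C_1S_k$ for $k\le n$. By \eqref{eq:basic}, \eqref{eq:forget} and \eqref{eq:decomp0},
\[
\E|Z_{0,n}\gamma_n(1)-1|\le\frac C{\sqrt N}\sum_{k=0}^nS_k,\qquad
\E\big|Z_{0,n}\gamma_n(\varphi-\hpi_n(\varphi))\big|\le\frac C{\sqrt N}\sum_{k=0}^n\rho^{n-k}S_k .
\]
Apply Markov's inequality at level $1/2$ to the first variable and at level $u/(2\sqrt N)$ to the second.
\end{proof}

\section{Collapse in One Dimension}\label{sec:line}

For $\theta\in(0,1)$ and $a\ge1$, consider the signal on $\R$ given by
\begin{equation}\label{eq:model}
\pi_0=\phi,\qquad K(x,\cdot)=\theta\phi+(1-\theta)K_a(x,\cdot),\qquad K_a(x,\ud y)=\phi(y-ax)\,\ud y .
\end{equation}
This is an autoregression that is reset with probability $\theta$ at each step, as in the bubble model of \cite{blanchard}. It is uniformly ergodic and has a smooth, strictly positive transition density, so the assumptions of \cite{hb} hold.

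\begin{theorem}\label{thm:line}
Consider \eqref{eq:model} with a fixed observation sequence satisfying Assumption~\ref{ass:bounded}. Suppose that $\alpha\le g_n*\phi\le1$ for all $n$, where $\alpha>1-\theta$. Let $\beta_-$ and $\beta_+$ be the infimum and the supremum of $(\og_n*\phi)(x)$ over $n$ and $x$.
\begin{enumerate}
\item[(i)] For every $a$, the BPF has root mean square error at most $C\|\varphi\|/\sqrt N$ at all times.
\item[(ii)] Suppose that $(1-\theta)\beta_->1$. There is $a_0=a_0(\theta,\beta_-,b,B)$ such that for each $a\ge a_0$ there are $c,C>0$ with the following property. Whenever $N\to\infty$ and
\[
C\log N\le n\le e^{cN},
\]
the marginal MLBPF collapses on every Borel set $A$ with $0<\int_A\phi<1$.
\item[(iii)] Suppose that $(1-\theta)\beta_+<\alpha$. Then for every $a$, the marginal MLBPF is accurate for all bounded $\varphi$ whenever $N\to\infty$ and $n=o(\sqrt N)$.
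\end{enumerate}
\end{theorem}

The bound $g_n*\phi\le1$ is a normalisation. Note that the model in (ii), including $a$, is fixed before $N$ is chosen.

\begin{remark}[An explicit example]\label{rem:example}
Let the observation be a noisy phase $y\in[0,1)$, and let the coarse level have a phase error $\delta\in(0,1/2)$. That is, $L=1$ and
\[
g(x,y)=1+\tfrac12\cos2\pi(y-\omega x),\qquad g^0(x,y)=g(x,y+\delta),\qquad\omega\ge1 .
\]
Over one period, $g_n$ has mean $1$ and $\og_n$ has mean $\beta=1+\frac2\pi\sin\pi\delta$. By Poisson summation, convolving a non-negative function of period $1/\omega$ with $\phi$ gives its mean up to a factor $1\pm\epsilon_\omega$, where
\[
\epsilon_\omega=2\sum_{k\ge1}e^{-2\pi^2k^2\omega^2}<10^{-8}.
\]
After dividing both levels by $1+\epsilon_\omega$, we can take $\alpha=(1-\epsilon_\omega)/(1+\epsilon_\omega)$, and $\alpha\beta\le\beta_-\le\beta_+\le\beta$ for every observation sequence.

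For instance, $\omega=1$ and $\delta=\theta=0.01$ satisfy the conditions of (i) and (ii). Since $\alpha\to1$ as $\omega\to\infty$, every pair $(\delta,\theta)$ with $(1-\theta)\beta>1$ falls under (ii) for large $\omega$, and every pair with $(1-\theta)\beta<1$ falls under (iii). So the threshold for logarithmic collapse is sharp, and every $\delta>0$, however small, occurs in some counterexample.
\end{remark}

\begin{remark}
The order $\log N$ in (ii) is exact. Proposition~\ref{prop:accurate} applies with $M=1$ and $S_k\le(k+1)(B/\alpha)^k$, and shows that the error tends to zero in probability for $n\le c\log N$ if $c$ is small.
\end{remark}

To prove (ii) we follow the layer of $|f_n|$ that lies below a height of order $1/N$. Fix $r$ with $1<r<(1-\theta)\beta_-$, put $z_*=(1-\theta)b/2$ and $D=B/z_*$, and define
\[
\chi_n=\min\Big(|f_n|,\frac DN\Big),\qquad v_n=\chi_n(\og_n),\qquad\lambda_n=|f_n|(g_n),\qquad u_n=\frac{v_n}{\lambda_n} .
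\]
Thus $0<v_n\le B$ and $b\le\lambda_n\le B$. The particles drawn from this layer are far from each other after the expansion, but they may be surrounded by many other particles. The following lemma shows that those other particles cannot reduce their contribution on average, so we need no information about where they are.

\begin{lemma}\label{lem:sparse}
Let $\Psi(x)=\min(|x|,B)$. Let $U_1,\dots,U_m$ be independent, with $|U_i|\le B$ and $\sum_i\P(U_i\ne0)\le\varepsilon\le1/2$. Then for every $x\in\R$,
\[
\E\,\Psi\Big(x+\sum_iU_i\Big)\ge(1-\varepsilon)\sum_i\E|U_i| .
\]
\end{lemma}

Call $f_n$ \emph{regular} if it is absolutely continuous with $\|f_n'\|_1\le D$. In the next three lemmata, $a$ is fixed and sufficiently large in terms of $\theta,\beta_-,r,b,B$, and $N$ is sufficiently large. Probabilities are conditional on $\F_n$, on the event that $f_n$ is regular.

\begin{lemma}\label{lem:regular}
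With probability at least $1-Ce^{-cN}$, we have $Z_n\ge z_*$ and $f_{n+1}$ is regular.
\end{lemma}

Before normalisation, the layer grows by a factor of at least $r$.

\begin{lemma}\label{lem:growth}
With probability at least $1-Ce^{-cNv_n}$, we have $Z_nv_{n+1}\ge rv_n$.
\end{lemma}

While the layer is light, cancellation in the rest of the population is nearly complete, so the population as a whole grows more slowly than the layer.

\begin{lemma}\label{lem:slow}
There is a constant $u_*>0$ such that, if $u_n\le u_*$, then $Z_n\lambda_{n+1}\le\sqrt r\,\lambda_n$ with probability at least $1-Ce^{-cN}$.
\end{lemma}

\subsection{Proofs for the Collapse in One Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
We have $Q_{k-1,n}1=K(g_kQ_{k,n}1)$, and the reset part of $K$ contributes a constant function. Hence
\[
\sup Q_{k-1,n}1\le\inf Q_{k-1,n}1+(1-\theta)\sup Q_{k,n}1,\qquad\inf Q_{k-1,n}1\ge\alpha\inf Q_{k,n}1 .
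\]
Backward induction gives \eqref{eq:ratio} with $C_0=(1-(1-\theta)/\alpha)^{-1}$. Also $\alpha^{n-k}\le Q_{k,n}1\le1$. Part (i) now follows from Lemma~\ref{lem:forget}. Part (iii) follows from Proposition~\ref{prop:accurate} with $K'=\theta\phi$ and $M=1$, because $S_n\le\sum_{j\ge0}((1-\theta)\beta_+/\alpha)^j<\infty$.

For (ii), call step $k$ \emph{good} if the conclusions of Lemmata~\ref{lem:regular} and~\ref{lem:growth} hold at time $k$, as well as that of Lemma~\ref{lem:slow} if $u_k\le u_*$. At a good step,
\[
u_{k+1}=\frac{Z_kv_{k+1}}{Z_k\lambda_{k+1}}\ge
\begin{cases}\sqrt r\,u_k&\text{if }u_k\le u_*,\\ bu_*/B^2&\text{if }u_k>u_*,\end{cases}
\]
where the second case uses $Z_k\lambda_{k+1}\le B^2$ and $v_k\ge bu_k$. The density $f_0=\phi$ is regular. So if all the steps before $k$ are good, then $f_k$ is regular and
\begin{equation}\label{eq:uk}
u_k\ge\min\big(r^{k/2}u_0,\ bu_*/B^2\big).
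\end{equation}
The probability that some step before $n$ is not good is therefore at most
\[
C\sum_{k\ge0}\exp(-cNu_0r^{k/2})+Cne^{-cN} .
\]
Since $Nu_0\ge(b/B)\int\min(N\phi,D)\to\infty$, this tends to zero when $n\le e^{c'N}$ and $c'$ is small.

Suppose that all the steps before $n$ are good. As $u_0\ge1/N$ for large $N$, \eqref{eq:uk} gives $v_k\ge c$ for $2\log_rN\le k\le n$. For such $k$,
\[
BZ_{k,n}\ge Z_{k,n}v_n\ge r^{n-k}v_k\ge cr^{n-k}\ge cr^{n-k}\|Q_{k,n}1\| .
\]
If $n\ge4\log_rN$, Lemma~\ref{lem:collapse} thus applies with $j=n-\lceil\log_rN\rceil$ and $\tau_k=Cr^{-(n-k)}$. Its condition on $A$ holds because $\hpi_n\ge(\theta b/B)\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $U=\sum_iU_i$, and let $G$ be the event that some $U_i$ is non-zero. The function $\Psi$ is even and subadditive, so $\Psi(x+U)\ge\Psi(U)-\Psi(x)$ on $G$. Off $G$ we have $\Psi(x+U)=\Psi(x)$. As $\P(G)\le1/2$,
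\[
\E\Psi(x+U)\ge\E\Psi(U)+(1-2\P(G))\Psi(x)\ge\E\Psi(U).
\]
Keeping only the outcomes with exactly one non-zero term, we get
\[
\E\Psi(U)\ge\sum_i\E|U_i|\;\P(U_j=0\text{ for all }j\ne i)\ge(1-\varepsilon)\sum_i\E|U_i|.\qedhere
\]
\end{proof}

For a function $\psi$ write $\psi_a(y)=a^{-1}\psi(y/a)$. Then $\psi K_a=\psi_a*\phi$, and $\|\psi_a*\phi-\psi_a\|_1\le\|(\psi_a)'\|_1=\|\psi'\|_1/a$. If $f=f_n$ is regular, it follows that
\begin{equation}\label{eq:dilate}
\|fK_a-f_a\|_1\le D/a,\qquad\big\||f|K_a-|f|_a\big\|_1\le D/a .
\end{equation}
A regular $f$ also satisfies $\|f\|\le\|f'\|_1\le D$.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $f=f_n$ and $s(y)=\sign f(y/a)\,\ind[|y|>\sqrt a]$. By \eqref{eq:dilate},
\[
f(K_as)\ge\int_{|x|>1/\sqrt a}|f|-\frac Da\ge1-\frac{3D}{\sqrt a} .
\]
The non-negative function $|f|-f\cdot K_as$ thus has integral at most $3D/\sqrt a$, and so $f(g_nK_as)\ge b-3BD/\sqrt a$. By Chebyshev's inequality, $|\int s\phi|\le1/a$. Therefore, for large $a$,
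\[
\E[\gamma_n(Ks)\mid\F_n]=f(g_nKs)\ge2z_*-\frac{4BD}{\sqrt a}\ge\frac32z_* .
\]
Hoeffding's inequality gives $Z_n\ge\gamma_n(Ks)\ge z_*$ with the stated probability. On that event $\|f_{n+1}'\|_1\le B\|\phi'\|_1/z_*\le D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
If $Z_n\ge z_*$, then $NZ_n\chi_{n+1}=\min(N|\gamma_nK|,Z_nD)\ge\Psi(N\gamma_nK)$. By Lemma~\ref{lem:regular}, it suffices to show that
\[
H=\int\og_{n+1}(y)\,\Psi\big(N\gamma_nK(y)\big)\,\ud y
\]
is at least $rNv_n$ with the stated probability. We may assume that $Nv_n$ exceeds any given constant, since otherwise the claim holds by enlarging $C$.

Let $\mu=\chi_n(1)$, so that $b\mu\le v_n\le B\mu$. Generate the particles as follows. Mark each index independently with probability $\mu$. Draw the marked particles from $\chi_n/\mu$ and the others from $(|f_n|-\chi_n)/(1-\mu)$. Let $J$ be the set of marked indices.

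Fix $\varepsilon\in(0,1/2]$ with $(1-\varepsilon)^2(1-\theta)\beta_->r$. By Chernoff's bound, with probability at least $1-Ce^{-cN\mu}$ every level has between $(1-\varepsilon)\mu p_\ell N$ and $(1+\varepsilon)\mu p_\ell N$ marks. Condition on such a set $J$ and on the unmarked particles. The marked particles are still independent, and
\begin{equation}\label{eq:marks}
|J|\le2\mu N\le\frac{2Nv_n}b,\qquad
\sum_{i\in J}\E|W^i_n|=\sum_{\ell}|J\cap P^N_\ell|\frac{\chi_n(|\Delta g^\ell_n|)}{\mu p_\ell}\ge(1-\varepsilon)Nv_n .
\end{equation}
Write
\[
N\gamma_nK(y)=F(y)+\sum_{i\in J}U_i(y)+F_1(y)+F_2(y),
\]
where $F$ is the contribution of the unmarked particles, which is now fixed, and
\[
U_i(y)=(1-\theta)W^i_n\,\phi(y-a\xi^i_n)\,\ind\big[|y-a\xi^i_n|\le\sqrt a\big].
\]
The term $F_1$ collects the Gaussian tails omitted from the $U_i$, and $F_2=\theta\phi\sum_{i\in J}W^i_n$ is the reset contribution of the marked particles. These two terms satisfy
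\[
\int\Psi(F_1)\le\frac{B|J|}a,\qquad\int\Psi(F_2)\le B\int\min(|J|\phi,1)\le B\sqrt{|J|}\int\sqrt\phi\le3B\sqrt{|J|} .
\]

For fixed $y$, we have $U_i(y)\ne0$ only if $\xi^i_n$ lies in a given interval of length $2/\sqrt a$. Since $\chi_n\le D/N$,
\[
\sum_{i\in J}\P(U_i(y)\ne0)\le|J|\frac{2D}{\mu N\sqrt a}\le\frac{4D}{\sqrt a}\le\varepsilon
\]
for large $a$. So Lemma~\ref{lem:sparse} applies at each $y$, with $x=F(y)$. Moreover, $\int\og_{n+1}|U_i|\ge(1-\theta)(\beta_--B/a)|W^i_n|$. By the subadditivity of $\Psi$ and \eqref{eq:marks},
\[
\E H\ge\Big[(1-\varepsilon)^2(1-\theta)\Big(\beta_--\frac Ba\Big)-\frac{2B^2}{ab}\Big]Nv_n-3B^2\sqrt{\frac{2Nv_n}b} .
\]
For large $a$ and large $Nv_n$ this is at least $r'Nv_n$, with a constant $r'>r$. Moving one marked particle changes $H$ by at most $2B^2$. McDiarmid's inequality and \eqref{eq:marks} now give $\P(H<rNv_n)\le2e^{-cNv_n}$.
\end{proof}

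\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Since $Kg_{n+1}\le1$,
\[
Z_n\lambda_{n+1}=|\gamma_nK|(g_{n+1})\le\lambda_n+B\|\Err_nK\|_1 .
\]
It is enough to show that $\|\Err_nK\|_1\le2\varepsilon$, where $\varepsilon=b(\sqrt r-1)/(2B)$.

Let $\mu=\chi_n(1)$ and $G=\{y:|f_n(y/a)|>D/N\}$. The Lebesgue measure of $G$ is at most $a\mu N/D\le a\mu N$, and \eqref{eq:dilate} gives $(|f_n|K_a)(G^c)\le\mu+D/a$. On $G^c$ we use the pointwise bound $\E|\Err_nK_a|\le2B|f_n|K_a$. On $G$ we use the Cauchy--Schwarz inequality and $\int\E(\Err_nK_a)^2\le B^2/N$, which follows from \eqref{eq:basic}. The reset part contributes at most $\E|\Err_n(1)|\le B/\sqrt N$. Altogether,
\[
\E\|\Err_nK\|_1\le2B\Big(\mu+\frac Da\Big)+B\sqrt{a\mu}+\frac B{\sqrt N} .
\]
Take $a$ so large that $2BD/a\le\varepsilon/2$. As $\mu\le Bu_n/b$, we can then choose $u_*$ so that the right side is at most $\varepsilon$ when $u_n\le u_*$ and $N$ is large. Moving one particle changes $\|\Err_nK\|_1$ by at most $2B/N$, so McDiarmid's inequality completes the proof.
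\end{proof}

\section{Critical Sample Size in High Dimension}\label{sec:torus}

Let $q$ be a probability density on $\T=\R/\mathbb Z$, not almost everywhere constant, with $0<q_{\min}\le q\le q_{\max}<\infty$. A wrapped Gaussian is an example. The signal is the random walk on $\T^d$ with uniform initial law and increment density $q_d=q^{\otimes d}$. Put
\[
I=\int q\log q>0,\qquad V=\int q\,(\log q-I)^2>0,\qquad M(t)=\exp\big(dI+t\sqrt{dV}\big).
\]
The mutual information between $X_n$ and $X_{n+1}$ is $dI$.

Only the first $d_0$ coordinates are observed, where $d_0$ is fixed. More precisely, $g^\ell_n(x)=g^\ell(x_1,\dots,x_{d_0},Y_n)$ for functions $g^\ell$ that do not depend on $d$ and satisfy Assumption~\ref{ass:bounded} for every value of the observation. We assume that negative weights occur, that is, $\P(\og_0(X_0)>g_0(X_0))>0$. In this section the observations are generated by the model, and probabilities include their randomness. A function or set is called \emph{local} if it depends only on the first $d_0$ coordinates.

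Define $\oQ_{k,n}$ like $Q_{k,n}$, with $\og$ in place of $g$, and let
\begin{equation}\label{eq:beta}
T_{k,n}=\frac{\sup\oQ_{k,n}1}{\inf Q_{k,n}1},\qquad\beta=\lim_{n\to\infty}T_{0,n}^{1/n} .
\end{equation}
By Lemma~\ref{lem:beta} below, $\beta$ is a constant greater than one. It does not depend on $d$.

\begin{theorem}\label{thm:torus}
In the model above, let $t_*=\Phi^{-1}(1-1/\beta)$. For each $t\ne t_*$ there are $c,C>0$ such that the following hold as $d\to\infty$ and $N\to\infty$.
\begin{enumerate}
\item[(i)] If $t<t_*$, $N\le M(t)$ and $C\log N\le n\le e^{c\sqrt d}$, then the marginal MLBPF collapses on every fixed local set of Lebesgue measure in $(0,1)$.
\item[(ii)] If $t>t_*$, $N\ge M(t)$ and $n\le e^{c\sqrt d}$, then it is accurate for every fixed bounded local function.
\end{enumerate}
For local $\varphi$, the BPF has root mean square error at most $C\|\varphi\|/\sqrt N$ for all $d\ge d_0$, $n$ and $N$.
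\end{theorem}

The threshold has the same form as in Theorem~\ref{thm:line}. With $M(t)$ particles, a fraction $\Phi(t)$ of each transition density overlaps with the others, and this fraction plays the role of the reset probability $\theta$. The equation $(1-\Phi(t))\beta=1$ then gives $t_*$.

To make this precise, for $t'\in\R$ we put
\[
\widetilde q_d=q_d\,\ind[q_d>M(t')],\qquad R(x,\ud y)=\widetilde q_d(y-x)\,\ud y .
\]
The first $d_0$ coordinates of an increment contribute a bounded amount to $\log q_d$. Conditioning on them and applying the central limit theorem to the others shows that
\begin{equation}\label{eq:R}
R\psi=\big(1-\Phi(t')+o(1)\big)K\psi\qquad\text{as }d\to\infty,
\end{equation}
where the $o(1)$ is uniform in the argument and over all non-negative local $\psi$. Both $R\psi$ and $K\psi$ are local.

For $k<n$, the functions $Q_{k,n}1$ and $\oQ_{k,n}1$ are of the form $K\psi$ with such a $\psi$. Hence \eqref{eq:ratio} holds for both $Q$ and $\oQ$, with $C_0=(q_{\max}/q_{\min})^{d_0}$.

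The first lemma controls the dependence on the observations.

\begin{lemma}\label{lem:beta}
The limit in \eqref{eq:beta} exists almost surely and is a constant $\beta\in(1,\infty)$. For each $\varepsilon>0$ there are $s\in(0,1]$ and $C$ such that, for both choices of sign,
\[
\E\big(T_{k,n}/\beta^{n-k}\big)^{\pm s}\le Ce^{s\varepsilon(n-k)},\qquad0\le k\le n .
\]
\end{lemma}

The second lemma is the main step. It shows that the mass carried by $R$ escapes cancellation for a very long time. Its proof uses Assumption~\ref{ass:bounded}, but not the locality of the likelihoods.

\begin{lemma}\label{lem:overlap}
Let $t<t'$, $\delta>0$ and $N\le M(t)$. There is $c>0$ such that, with probability tending to one as $d\to\infty$,
\[
\big\|(\ogamma_nR-|\gamma_nK|)_+\big\|_1\le\delta\qquad\text{for all }n\le e^{c\sqrt d}.
\]
\end{lemma}

\subsection{Proofs for the Critical Sample Size}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
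Lemma~\ref{lem:forget}, applied to the first $d_0$ coordinates, gives the statement about the BPF. It also gives \eqref{eq:forget} for local $\varphi$ with $\|\varphi\|\le1$, where $\rho$ does not depend on $d$ or on the observations.

\emph{Part (i).} Choose $t'\in(t,t_*)$ and constants with $1/\beta<\kappa<\kappa_1<1-\Phi(t')$. For the given $n$, define local functions $\psi_k=\og_k\oQ_{k,n}1$. They satisfy
\begin{equation}\label{eq:psi}
\psi_k=\og_kK\psi_{k+1},\qquad|f_k|(\psi_k)\ge b\inf\psi_{k+1}\ge\frac{b^2}{BC_0}\|\psi_{k+1}\| .
\end{equation}
Let $j=n-\lfloor C\log N\rfloor$, with $C$ to be chosen, and fix $\delta>0$. By Lemma~\ref{lem:overlap} and \eqref{eq:R}, with probability tending to one,
\[
Z_k|f_{k+1}|(\psi_{k+1})\ge\kappa_1\ogamma_k(K\psi_{k+1})-\delta\|\psi_{k+1}\|,\qquad j\le k<n .
\]
By \eqref{eq:basic} and Hoeffding's inequality, we also have $\ogamma_k(K\psi_{k+1})\ge|f_k|(\psi_k)-\delta\|\psi_{k+1}\|$ for all these $k$, except with probability $O(e^{-cN}\log N)$. If $\delta$ is small enough, \eqref{eq:psi} then gives $Z_k|f_{k+1}|(\psi_{k+1})\ge\kappa|f_k|(\psi_k)$.

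Multiplying these inequalities and using $\psi_n\le B$, we find
\[
BZ_{k,n}\ge\kappa^{n-k}b\inf\oQ_{k,n}1\ge\frac b{C_0^2}\kappa^{n-k}T_{k,n}\|Q_{k,n}1\|,\qquad j\le k\le n .
\]
This is \eqref{eq:outgrow} with $\tau_k=BC_0^2/(b\kappa^{n-k}T_{k,n})$. Apply Lemma~\ref{lem:beta} with $e^\varepsilon<\kappa\beta$. It shows that $\E\tau_k^s$ decays geometrically in $n-k$. Thus $\E(\sum_k\tau_k)^s\le\sum_k\E\tau_k^s$ is bounded, and $\tau_j=O_\P(N^{-1/2})$ if $C$ is large. The density of the first $d_0$ coordinates under $\hpi_n$ is at least $q_{\min}^{d_0}b/B$, so Lemma~\ref{lem:collapse} applies.

\emph{Part (ii).} Choose $t'\in(t_*,t)$ and $\kappa$ with $1-\Phi(t')<\kappa<1/\beta$. Use Proposition~\ref{prop:accurate} conditionally on the observations, with $K'=K-R$, $M=M(t')$ and $\nu$ uniform. By \eqref{eq:R}, we have $S_k\le\sum_{j\le k}\kappa^{k-j}T_{j,k}$ for large $d$. Lemma~\ref{lem:beta} with $\kappa\beta e^\varepsilon<1$ gives $\E S_k^s\le C$ for all $k$. Hence $\sum_k\rho^{n-k}S_k$ is bounded in probability, and
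\[
\E\Big(\sqrt{M/N}\sum_{k=0}^nS_k\Big)^s\le C(n+1)\exp\big(-s(t-t')\sqrt{dV}/2\big)\to0
\]
when $n\le e^{c\sqrt d}$ and $c$ is small. Accuracy follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
The variable $T_{k,n}$ is a function of $Y_{k+1},\dots,Y_n$. From its definition and \eqref{eq:ratio},
\begin{equation}\label{eq:mult}
1\le T_{k,n}\le(B/b)^{n-k},\qquad C_0^{-2}T_{j,k}T_{k,n}\le T_{j,n}\le T_{j,k}T_{k,n} .
\end{equation}
The observations are stationary and ergodic, so Kingman's theorem shows that the limit exists and is constant. Furthermore,
\[
T_{0,n}\ge\frac{\hpi_0(\oQ_{0,n}1)}{\hpi_0(Q_{0,n}1)}=\E\Big[\prod_{k=1}^n\frac{\og_k(X_k)}{g_k(X_k)}\;\Big|\;Y_0,\dots,Y_n\Big].
\]
Jensen's inequality and bounded convergence give $\log\beta\ge\E\log(\og_0(X_0)/g_0(X_0))>0$.

Given $Y_0,\dots,Y_k$, the observed coordinates of $X_{k+1}$ have density at most $q_{\max}^{d_0}\le C_0$. So the conditional law of $(Y_i)_{i>k}$ is at most $C_0$ times its stationary law. Fix $\Lambda>0$ with $e^{\Lambda\varepsilon}\ge2C_0^3$. By bounded convergence there is an integer $m\ge\Lambda$ such that
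\[
\E(T_{0,m}/\beta^m)^{\pm s}\le2,\qquad s=\Lambda/m .
\]
Cut $(k,n]$ into $i=\lfloor(n-k)/m\rfloor$ blocks of length $m$ and a shorter remainder. By \eqref{eq:mult} and successive conditioning,
\[
\E\big(T_{k,n}/\beta^{n-k}\big)^{\pm s}\le C(2C_0^3)^i\le Ce^{\Lambda\varepsilon i}\le Ce^{s\varepsilon(n-k)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
\emph{Step 1: reduction to a density bound.} For real numbers $x_i$ and $0\le y_i\le|x_i|$,
\[
\Big|\sum_ix_i\Big|\ge\sum_i\Big(|x_i|-\sum_{j\ne i}|x_j|\Big)_+\ge\sum_iy_i-\sum_i\min\Big(y_i,\sum_{j\ne i}|x_j|\Big),
\]
because at most one term of the middle sum is positive. Therefore $|\gamma_nK|\ge\ogamma_nR-o_n$, where
\[
o_n(y)=\frac BN\sum_i\min\Big(\widetilde q_d(y-\xi^i_n),\ \sum_{j\ne i}q_d(y-\xi^j_n)\Big).
\]
Let $\eta_n=|f_n|*q_d$. By concavity of the minimum, for any $H>0$,
\begin{align}
\E\big[\|o_n\|_1\mid\F_n\big]&\le B\iint|f_n(x)|\min\big(\widetilde q_d(y-x),N\eta_n(y)\big)\,\ud x\,\ud y\notag\\
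&\le\frac{2BNH}{M(t')}+2B\|(\eta_n-H)_+\|_1 .\label{eq:overlap}
\end{align}
To get the second line, split the integral according to whether $\eta_n(y)\le2H$. On that set, use the fact that $\{\widetilde q_d>0\}$ has measure at most $1/M(t')$. On its complement, the integral over $x$ is at most $\eta_n(y)\le2(\eta_n(y)-H)_+$.

By \eqref{eq:R}, $R1\ge\kappa$ for a constant $\kappa>0$ and all large $d$. The particles of level $0$ ensure that $\ogamma_n(1)\ge b$. We may assume that $\delta\le b\kappa/2$, and then $\|o_n\|_1\le\delta$ implies $Z_n\ge b\kappa/2$. Let $\Omega_n\in\F_n$ be the event that $\|o_j\|_1\le\delta$ for all $j<n$.

\emph{Step 2: two steps of the walk carry less information than one.} Let $I_2=\int(q*q)\log(q*q)$. Since $q$ is positive and non-constant and $x\log x$ is strictly convex, Jensen's inequality gives $I_2<I$. Put
\[
M_2=e^{d(I+I_2)/2},\qquad\psi=q_d^{*2}\,\ind[q_d^{*2}\le M_2].
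\]
Hoeffding's inequality, applied to the $d$ coordinates, gives $\|q_d^{*2}-\psi\|_1\le2e^{-cd}$. Let $h=M(t)/N\ge1$ and
\[
e_j=\Big(\frac1N\sum_iq_d^{*2}(\cdot-\xi^i_j)-\eta_j*q_d-h\Big)_+ .
\]
Since $\eta_j*q_d\ge|f_j|*\psi$ and $(x-h)_+\le x^2/(4h)$,
\[
e_j\le\frac1N\sum_i(q_d^{*2}-\psi)(\cdot-\xi^i_j)+\frac1{4h}\Big(\frac1N\sum_i\psi(\cdot-\xi^i_j)-|f_j|*\psi\Big)^2 .
\]
The expected integral of the square is at most $N^{-1}\int\psi^2\le M_2/N$. Hence
\begin{equation}\label{eq:ej}
\E\|e_j\|_1\le2e^{-cd}+\frac{M_2}{4M(t)}\le Ce^{-cd}.
\end{equation}

\emph{Step 3: the particles do not cluster.} Let $C_2=2B/(b\kappa)\ge1$. On $\Omega_n$, for $j<n$, we have $|f_{j+1}|\le C_2N^{-1}\sum_iq_d(\cdot-\xi^i_j)$. Convolving with $q_d$ gives
\begin{equation}\label{eq:eta}
\eta_{j+1}\le C_2(\eta_j*q_d+h+e_j).
\end{equation}
Splitting off the constant $q_{\min}$ from $q$ shows that $q^{*m}\le1+q_{\max}(1-q_{\min})^{m-1}$. So $q_d^{*m}\le2$ for some $m=O(\log d)$.

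Iterate \eqref{eq:eta} $m$ times, or back to $\eta_0=1$ if $n<m$. With $H=C_2^m(m+2)h$, this yields
\[
\|(\eta_n-H)_+\|_1\le C_2^m\sum_{j=(n-m)_+}^{n-1}\|e_j\|_1\qquad\text{on }\Omega_n .
\]
As $C_2^m(m+2)\le d^C$, inserting this and \eqref{eq:ej} into \eqref{eq:overlap} gives
\[
\E\big[\|o_n\|_1\ind_{\Omega_n}\big]\le d^C\Big(\frac{M(t)}{M(t')}+e^{-cd}\Big)\le e^{-2c'\sqrt d}
\]
for some $c'>0$, all $n$ and all large $d$. By Markov's inequality, the probability that $\|o_n\|_1$ first exceeds $\delta$ at a time $n\le e^{c'\sqrt d}$ is at most $\delta^{-1}(e^{c'\sqrt d}+1)e^{-2c'\sqrt d}$, which tends to zero.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The obstacle to marginal resampling identified in \cite{hb} is its $O(N^2)$ cost. The results above hold even if that step is free. Uniform ergodicity, bounded likelihoods and time uniform convergence of the BPF do not together imply time uniform convergence of the marginal MLBPF. Under strong mixing, the sample size it needs can be exponential in the mutual information between consecutive states.

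\subsection{Scope of the lower bounds}

Both lower bounds concern Algorithm~\ref{alg:main}, in which a particle's level is independent of its position. They do not exclude other ways of controlling the negative part, such as evaluating the exact likelihood at isolated particles. In Theorem~\ref{thm:torus}, a user who knew the structure of the model could remove the unobserved coordinates. Their purpose is to separate the cost of cancellation from the usual degeneracy of weights, and Lemma~\ref{lem:overlap} remains valid when the likelihoods depend on every coordinate.

\subsection{Remaining questions}

Theorem~\ref{thm:line}(ii) requires a large expansion factor, and we do not know whether every $a>1$ gives a counterexample for small $\theta$. The accuracy statements in Theorems~\ref{thm:line}(iii) and~\ref{thm:torus}(ii) show that the thresholds for logarithmic collapse are sharp, but they are proved only for the stated horizons and do not assert time uniform convergence.

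\appendix
\section*{Appendix: Standard results}

\emph{Concentration} \cite{mcdiarmid}. If a function $H$ of $m$ independent variables changes by at most $\Delta$ when one variable is changed, then
\[
\P(|H-\E H|\ge x)\le2\exp\big(-2x^2/(m\Delta^2)\big).
\]
This is McDiarmid's inequality, and its special case for sums is Hoeffding's inequality. Chernoff's bound states that a binomial variable $H$ satisfies $\P(|H-\E H|\ge\varepsilon\E H)\le2\exp(-\varepsilon^2\E H/3)$ for $0<\varepsilon\le1$.

\emph{Berry--Esseen theorem} \cite{feller}. We use the following consequence. If $H$ is a sum of $m$ iid variables bounded by $B$, each with variance at least $\sigma^2>0$, then
\[
\sup_x\P(|H-x|\le t\sqrt m)\le C(t+m^{-1/2}),
\]
where $C$ depends only on $B$ and $\sigma$.

\emph{Kingman's theorem} \cite{kingman}. Let $H_{k,n}=F_{n-k}(Y_{k+1},\dots,Y_n)$ be non-negative and integrable, where $(Y_n)$ is stationary and ergodic. If $H_{j,n}\le H_{j,k}+H_{k,n}$ for $j\le k\le n$, then $H_{0,n}/n$ converges almost surely to a constant.

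\end{document}
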